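# Minimal Polynomial Representation of Simple Polytopes under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-dimensional polytope in $R^n$ with $m$ facets needs $m$ linear constraints, but only $n$ polynomial ones. We ask how much of this reduction survives if the distance to the polytope must be locally bounded by a multiple of the $\gamma$th power of the constraint violation. The main theorem states that, for $n\ge2$ and $0<\gamma<1$, the worst case over simple polytopes is $\Theta(n+\gamma n^2)$ polynomial inequalities. Requiring only that Kuhn–Tucker multipliers exist already raises the worst case to $\Theta(n^2)$. For $\gamma=1$, the least number is determined, up to one, by a covering condition on the facets. For fixed $n\ge4$, its worst case over simple polytopes grows like $\log m$.

**Key Words.** Minimal representation, polynomial inequalities, error bounds, constraint qualifications, Ramsey's theorem.

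## 1. Introduction

Telgen (Ref. 1) proved that a feasible system of linear constraints is as small as possible exactly when it has neither redundant constraints nor implicit equalities. A full-dimensional polytope in $R^n$ with $m$ facets therefore takes $m$ linear constraints.

Polynomial constraints allow a much smaller count. A line of work begun by Grötschel and Henk (Refs. 2–5) showed that $n$ polynomial inequalities are always necessary and always sufficient.

These two counts refer to systems of different quality. A linear system provides Kuhn–Tucker multipliers, and its violation is proportional to the distance from the feasible set. A polynomial system may have neither property. Here, we determine how far Telgen's count can be lowered when these properties are to be kept, wholly or in part.

We consider a system

$$u_j(x)=b_j-B_jx\ge0,\qquad j=1,\dots,m,\quad x\in R^n,\quad n\ge2. \tag{1}$$

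Throughout, its feasible set $S$ is bounded and has interior points, and (1) is a minimal representation in the sense of Ref. 1. Thus, the sets $F_j=\{x\in S\mid u_j(x)=0\}$ are the distinct facets of $S$. We write

$$J(x)=\{j\mid u_j(x)=0\},\qquad \Delta=\max_{x\in S}|J(x)|,\qquad d=\lfloor n/2\rfloor .$$

The polytope is *simple* if $\Delta=n$. In that case, the rows $B_j$, $j\in J(x)$, are linearly independent for every $x\in S$.

Section 2 defines the exponent $\gamma$ of a representation. In Section 3, we attain any exponent $\gamma<1$ with at most $3\gamma\Delta^2+5\Delta$ polynomials, whatever the value of $m$.

In Section 4, we prove the matching lower bound: a polar of a cyclic polytope with sufficiently many facets needs at least $d+\gamma d^2$ polynomials. It needs at least $d(d+1)$ if Kuhn–Tucker multipliers are to exist.

Section 5 treats $\gamma=1$, where for $n\ge4$ no bound independent of $m$ is possible. Section 6 compares the results with earlier work.

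## 2. Error Bounds

A *polynomial representation* of $S$ is a system

$$p_i(x)\ge0,\qquad i=1,\dots,N, \tag{2}$$

of real polynomials whose solution set is $S$. The violations of (1) and (2) are

$$\epsilon(x)=\max\{0,-u_1(x),\dots,-u_m(x)\},\qquad V(x)=\max\{0,-p_1(x),\dots,-p_N(x)\}.$$

Hoffman's theorem (Ref. 6) provides a constant $H$ with

$$\operatorname{dist}(x,S)\le H\epsilon(x),\qquad\forall x\in R^n. \tag{3}$$

**Definition 2.1.** Let $0<\gamma\le1$. The representation (2) has *exponent* $\gamma$ if there is a constant $C$ such that

$$\operatorname{dist}(x,S)\le C\,V(x)^\gamma \tag{4}$$

in a neighborhood of $S$. The least size of a polynomial representation with exponent $\gamma$ is denoted by $N_\gamma(S)$.

A representation with exponent $\gamma$ has every smaller exponent as well. The system (1) has exponent $1$, so $N_\gamma(S)\le m$. By the Łojasiewicz inequality (Ref. 7, Section 2.6), every polynomial representation has some positive exponent.

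**Definition 2.2.** The representation (2) is *regular* if, whenever $x$ minimizes an affine function $\ell$ on $S$, the gradient $\nabla\ell$ is a nonnegative combination of the gradients $\nabla p_i(x)$ with $p_i(x)=0$.

Regularity says that Kuhn–Tucker multipliers exist at every optimal solution of every linear program over $S$. The following implication is standard.

**Lemma 2.1.** A representation with exponent $\gamma>1/2$ is regular.

**Proof.** Let $x$ minimize $\ell$ on $S$, and let $y$ satisfy $\nabla p_i(x)\cdot y\ge0$ for all $i$ with $p_i(x)=0$. As $t\downarrow0$, we have $V(x+ty)=O(t^2)$. By (4), $\operatorname{dist}(x+ty,S)=o(t)$, and hence $\nabla\ell\cdot y\ge0$. Farkas' lemma gives the multipliers. □

The next two lemmas allow the constructions to be carried out close to $S$.

**Lemma 2.2.** There is a $\delta_0\in(0,1]$ such that, whenever $\epsilon(y)\le\delta_0$, the set $\{j\mid u_j(y)\le\delta_0\}$ is contained in $J(x)$ for some $x\in S$.

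**Proof.** Otherwise, there are points $y^k$ with $\epsilon(y^k)\le1/k$ for which $\{j\mid u_j(y^k)\le1/k\}$ lies in no $J(x)$. Along a subsequence, this is a fixed set $\tau$, and by (3) the points converge to some $x\in S$. Then $\tau\subset J(x)$, a contradiction. □

**Lemma 2.3.** Let $p_1,\dots,p_N$ be polynomials that are nonnegative on $S$. Suppose that, for some $c,\delta>0$,

$$\min_ip_i(y)\le-c\,\epsilon(y)^{1/\gamma}\qquad\text{whenever }0<\epsilon(y)\le\delta .$$

Then $N_\gamma(S)\le N+1$.

**Proof.** We add a cutoff polynomial of the kind used in Refs. 5 and 8. Let $M$ be the largest value of any $u_j$ on $S$. Choose an integer $K$ with $(1+\delta/M)^{2K}\ge m$, and put

$$p_0=1-\sum_{j=1}^m\left(\frac{M-u_j}{M+\delta}\right)^{2K}.$$

Then $p_0\ge0$ on $S$, and $p_0(y)<0$ if $\epsilon(y)>\delta$. Thus, $p_0,\dots,p_N$ represent $S$. Where $\epsilon(y)<\delta$, the hypothesis and (3) give (4). □

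Finally, for a representation (2) and a nonempty face $G$ of $S$, denote

$$Z(G)=\{i\mid p_i\text{ vanishes identically on }G\}.$$

A point $x$ in the relative interior of $G$ is called *generic* if $p_i(x)>0$ for all $i\notin Z(G)$. For $i\notin Z(G)$, the zeros of $p_i$ are nowhere dense in $G$. Hence, the generic points are dense in $G$.

## 3. Small Representations

Real numbers are all nonnegative if and only if their elementary symmetric functions are. This observation of Bernig underlies Refs. 4 and 8. We need a quantitative form of Lemma 3.1 of Ref. 5, which uses only a few of these functions.

**Lemma 3.1.** Let $1\le r<m$, $D\ge1$, and $0<\eta<1/m$. There are $c>0$ and $\epsilon_0\in(0,1]$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $q_1,\dots,q_m\in[-\epsilon,D]$ be such that:

(i) at least one $q_j$ is at most $-\epsilon/2$;

(ii) all but at most $r$ of the $q_j$ are at least $\epsilon^\eta/2$.

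Write $\prod_j(t+q_j)=\sum_ia_it^i$. Then

$$\min\{a_0,\dots,a_{r-1}\}\le-c\,\epsilon^{r+m\eta}.$$

**Proof.** Each $a_i$ is a sum of at most $2^m$ products of the $q_j$. A negative product has a negative factor, so it is at least $-\epsilon D^m$. With $K=(2D)^m$, we obtain $a_i\ge-K\epsilon$ for all $i$. By (ii), one of the products in $a_r$ is at least $(\epsilon^\eta/2)^{m-r}$. Therefore,

$$a_r\ge2^{-m}\epsilon^{m\eta}-K\epsilon .$$

By (i), the polynomial has a root $t_0\in[\epsilon/2,\epsilon]$. Since $m\eta<1$, for small $\epsilon$ we get

$$-\sum_{i<r}a_it_0^i=\sum_{i\ge r}a_it_0^i\ge t_0^r\left(2^{-m}\epsilon^{m\eta}-(m+1)K\epsilon\right)\ge2^{-r-m-1}\epsilon^{r+m\eta}.$$

As $t_0\le1$, the assertion holds with $c=2^{-r-m-1}/r$. □

The exponent in this lemma is governed by the number $r$ of small entries. Close to $S$, as many as $\Delta$ slacks may be small. The construction below distributes them over groups, each of which has at most $r$ small members.

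**Theorem 3.1.** Let $h$ be a positive integer with $(2h-1)\gamma<1$, and let $L=\lceil\Delta/h\rceil$. Then

$$N_\gamma(S)\le(2h-1)\,L(L+1)/2+1 .$$

**Proof.** Put $r=2h-1$. If $m\le r$, the system (1) is small enough, so assume that $r<m$. Choose $\eta>0$ and an integer $E$ with

$$m\eta<1,\qquad r+m\eta\le1/\gamma,\qquad E\ge2^{m+1}/\eta .$$

For $\alpha=1,\dots,L+1$, put

$$k_\alpha=(\alpha-1)h+1,\qquad\omega_\alpha=E^{\alpha-1}.$$

*Construction.* The *position* of $j$ in a set $\sigma\subset\{1,\dots,m\}$ is its rank when $\sigma$ is listed in increasing order. For $1\le\beta\le\alpha\le L$, let $\mathcal F(\alpha,\beta,j)$ be the family of all $k_\alpha$-element sets $\sigma$ that contain $j$ at one of the positions $(\beta-1)h+1,\dots,\beta h$. Define

$$s_\sigma=\sum_{k\in\sigma}u_k^2,\qquad q_{\alpha\beta j}=u_j+\prod_{\sigma\in\mathcal F(\alpha,\beta,j)}s_\sigma^{\omega_\alpha},$$

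an empty product being $1$. For $0\le i<r$, let $p_{\alpha\beta i}$ be the coefficient of $t^i$ in

$$\prod_{j=1}^m(t+q_{\alpha\beta j}).$$

This gives $rL(L+1)/2$ polynomials. They are nonnegative on $S$, because all $q_{\alpha\beta j}$ are. It remains to verify the hypothesis of Lemma 2.3.

On the compact set where $\epsilon(y)\le\delta_0$, all $q_{\alpha\beta j}$ and all $s_\sigma^{\omega_\alpha}$ are bounded above by a constant $D\ge1$. Let $y$ be a point with $\epsilon=\epsilon(y)>0$ small. The finitely many smallness conditions used below do not depend on $y$, and all functions are evaluated at $y$. Choose $j^*$ with $u_{j^*}=-\epsilon$.

*Choice of $\alpha$ and $\beta$.* Put

$$\theta_\alpha=\epsilon^{1/\omega_\alpha},\qquad\tau_\alpha=\{j\mid u_j\le\theta_\alpha\}.$$

The sets $\tau_\alpha$ increase with $\alpha$ and contain $j^*$, so $|\tau_1|\ge k_1$. For small $\epsilon$, we have $\theta_{L+1}\le\delta_0$, and Lemma 2.2 gives $|\tau_{L+1}|\le\Delta<k_{L+1}$. Consequently, there is an $\alpha\le L$ with

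$$|\tau_\alpha|\ge k_\alpha,\qquad|\tau_{\alpha+1}|\le k_\alpha+h-1. \tag{5}$$

Take a $k_\alpha$-element set $\sigma^*\subset\tau_\alpha$ containing $j^*$. Let $\beta\le\alpha$ be such that $\sigma^*\in\mathcal F(\alpha,\beta,j^*)$. We apply Lemma 3.1 to the numbers $q_j=q_{\alpha\beta j}$, which lie in $[-\epsilon,D]$.

*Condition (i).* For $k\in\sigma^*$, we have $|u_k|\le\theta_\alpha$. Hence,

$$s_{\sigma^*}^{\omega_\alpha}\le m^{\omega_\alpha}\epsilon^2 .$$

The other factors of the product in $q_{j^*}$ are at most $D$. Thus, $q_{j^*}\le-\epsilon+O(\epsilon^2)\le-\epsilon/2$.

*Condition (ii).* Let $W$ be the set of indices $j$ for which some member of $\mathcal F(\alpha,\beta,j)$ is contained in $\tau_{\alpha+1}$. By (5), passing from such a member to $\tau_{\alpha+1}$ raises the position of $j$ by at most $h-1$. So every $j\in W$ occupies one of the positions

$$(\beta-1)h+1,\dots,\beta h+h-1$$

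in $\tau_{\alpha+1}$. This proves that $|W|\le r$.

If $j\notin W$, every $\sigma\in\mathcal F(\alpha,\beta,j)$ contains an index $k$ with $u_k>\theta_{\alpha+1}$. Then

$$s_\sigma^{\omega_\alpha}\ge\theta_{\alpha+1}^{2\omega_\alpha}=\epsilon^{2/E}.$$

There are at most $2^m$ such factors, so their product is at least $\epsilon^\eta$. Therefore, $q_j\ge\epsilon^\eta-\epsilon\ge\epsilon^\eta/2$.

Lemma 3.1 now yields

$$\min_ip_{\alpha\beta i}(y)\le-c\,\epsilon^{r+m\eta}\le-c\,\epsilon^{1/\gamma},$$

and Lemma 2.3 completes the proof. □

**Corollary 3.1.** For $0<\gamma<1$,

$$N_\gamma(S)\le\min\{\Delta(\Delta+1)/2+1,\ 3\gamma\Delta^2+5\Delta\}.$$

**Proof.** The first bound is the case $h=1$. For the second, take the largest $h\le\Delta$ with $(2h-1)\gamma<1$. If $h=\Delta$, Theorem 3.1 gives $2\Delta$. Otherwise, $(2h+1)\gamma\ge1$, so $1/h\le3\gamma$. Then

$$N_\gamma(S)\le hL(L+1)\le(\Delta+h)(\Delta+2h)/h\le3\gamma\Delta^2+5\Delta .\qquad\square$$

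## 4. Trade-Off between Size and Exponent

The *order* of $p_i$ at $x$ is the least degree of a nonzero term in its Taylor expansion at $x$. The zero polynomial has infinite order.

Let $S$ be simple and $x\in S$. We use affine coordinates $z$ centered at $x$, among which are $z_j=u_j$, $j\in J(x)$. Near $x$, the set $S$ is then given by $z_j\ge0$, $j\in J(x)$.

**Lemma 4.1.** Let $S$ be simple. Suppose that either (2) has exponent $\gamma$ and $r=\lfloor1/\gamma\rfloor$, or (2) is regular and $r=1$. Then, at every $x\in S$, at least $|J(x)|$ of the $p_i$ vanish and have order at most $r$.

**Proof.** Let $I$ be the set of indices of the polynomials that vanish at $x$ with order at most $r$.

*Regular Case.* If $p_i(x)=0$, then $x$ minimizes $p_i$ on $S$. So $\nabla p_i(x)$ lies in the cone generated by the linearly independent vectors $\nabla u_j$, $j\in J(x)$. By regularity, applied to each $u_j$, these gradients generate the whole cone. Each of its $|J(x)|$ extreme rays therefore contains a nonzero gradient $\nabla p_i(x)$ with $p_i(x)=0$. Hence, $|I|\ge|J(x)|$.

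*Case of Exponent $\gamma$.* For $i\in I$, let $g_i(z)$ be the nonzero homogeneous part of lowest degree of $p_i$. It is nonnegative whenever all coordinates of $z$ are nonnegative. Let $c_iz^{a(i)}$ be its lexicographically largest term.

Choose a point $\bar z$ with positive coordinates at which, for every $i\in I$, this term exceeds in absolute value the sum of the absolute values of the other terms of $g_i$. For example, take

$$\bar z=(\lambda^{K^{n-1}},\dots,\lambda^K,\lambda)$$

with $K>r$ and $\lambda$ large. Since $g_i(\bar z)\ge0$, we have $c_i>0$.

Suppose that $|I|<|J(x)|$. Then there is a nonzero $\xi\in\{0,1\}^{J(x)}$ with

$$\sum_{j\in J(x)}\xi_j\,a(i)_j\equiv0\pmod2,\qquad\forall i\in I .$$

Let $\tilde z$ be obtained from $\bar z$ by changing the signs of the coordinates with $\xi_j=1$. The dominant terms do not change, so $g_i(\tilde z)>0$ for all $i\in I$.

Consider the point $x(t)$ with coordinates $t\tilde z$, for small $t>0$. There, $p_i$ is positive if $i\in I$ or $p_i(x)>0$. All other $p_i$ are $O(t^{r+1})$. Thus,

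$$V(x(t))=O(t^{r+1}).$$

However, some slack $u_j(x(t))$ is a negative multiple of $t$, so $\operatorname{dist}(x(t),S)\ge ct$ for some $c>0$. Since $\gamma(r+1)>1$, this contradicts (4). □

Next, we describe the examples. For $m>n$, let $S(n,m)$ be the polytope (1) with

$$u_j(x)=\phi_x(j),\qquad\phi_x(s)=1+\sum_{k=1}^n(s^k-\mu_k)x_k,\qquad\mu_k=\frac1m\sum_{j=1}^mj^k .$$

It is a polar of a cyclic polytope. Its points correspond to the polynomials of degree at most $n$ that are nonnegative on $\{1,\dots,m\}$ and have mean value $1$ there. For a set $R\subset\{1,\dots,\lfloor m/2\rfloor\}$, denote

$$\sigma(R)=\bigcup_{t\in R}\{2t-1,2t\}.$$

**Lemma 4.2.** The set $S(n,m)$ is a simple polytope with $m$ facets. Every set of at most $d$ indices, and every set $\sigma(R)$ with $|R|\le d$, equals $J(x)$ for some $x\in S(n,m)$.

**Proof.** On $S(n,m)$, the values $\phi_x(j)$ lie in $[0,m]$, and they determine $x$. So the set is bounded, and the origin is an interior point. The polynomials

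$$\prod_{j\in\sigma}(s-j)^2,\quad|\sigma|\le d,\qquad\text{and}\qquad\prod_{t\in R}(s-2t+1)(s-2t),\quad|R|\le d,$$

are nonnegative at the integers. After scaling, they give the required points. In particular, each constraint is somewhere the only active one, so none is redundant. Finally, $\phi_x$ has at most $n$ zeros, so the polytope is simple. □

Lemma 4.1 requires polynomials of low order on every face. We now show that, on $S(n,m)$, the same polynomials cannot serve faces of very different dimensions.

**Theorem 4.1.** For every $n\ge2$, there is an $m_0(n)$ with the following property. Let $m\ge m_0(n)$, and let (2) represent $S(n,m)$. Suppose that either (2) has exponent $\gamma$ and $r=\lfloor1/\gamma\rfloor$, or (2) is regular and $r=1$. Then

$$N\ge2\sum_{k\ge0}\max\{d-kr,0\}\ge d+d^2/r. \tag{6}$$

**Proof.** The middle expression is at most $d(d+1)$, so we may assume that $N\le d(d+1)$. For $1\le|R|\le d$, let $G(R)$ be the face on which $u_j=0$ for all $j\in\sigma(R)$. By Lemma 4.2, it is nonempty, and $J(x)=\sigma(R)$ on its relative interior.

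Color $R$ with the set $Z(G(R))$. At most $2^{d(d+1)}$ colors occur. Ramsey's theorem (Ref. 9) states that, for given $k$, $s$, and number of colors, every coloring of the $k$-element subsets of a sufficiently large set is constant on the $k$-element subsets of some $s$-element set.

Apply it successively for $k=1,\dots,d$. If $m\ge m_0(n)$, we obtain a set $R_0$ with $|R_0|=d$ and sets $Z_1,\dots,Z_d$ such that

$$Z(G(R))=Z_{|R|},\qquad\forall\,\emptyset\ne R\subset R_0 .$$

The face $G(R)$ shrinks as $R$ grows, so $Z_1\subset\dots\subset Z_d$. Put $Z_k=\emptyset$ for $k\le0$. We claim that

$$|Z_l|\ge|Z_{l-r}|+2l,\qquad l=1,\dots,d. \tag{7}$$

Take $R\subset R_0$ with $|R|=l$, and a generic point $x$ of $G(R)$. By Lemma 4.1, at least $2l$ of the $p_i$ vanish at $x$ with order at most $r$. Their indices lie in $Z_l$, because $x$ is generic. It suffices to show that they do not lie in $Z_{l-r}$.

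Let $l>r$ and $i\in Z_{l-r}$. For every $R'\subset R$ with $|R'|=l-r$, the polynomial $p_i$ vanishes on $G(R')$. This face has nonempty interior in the coordinate subspace

$$z_j=0,\qquad j\in\sigma(R').$$

Hence, every monomial of $p_i$, in the coordinates $z$ at $x$, contains a variable $z_j$ with $j\in\sigma(R')$.

Fix a monomial, and consider the set of those $t\in R$ for which it contains $z_{2t-1}$ or $z_{2t}$. This set meets every $(l-r)$-element subset of $R$, so it has at least $r+1$ elements. Thus, $p_i$ has order at least $r+1$ at $x$, and (7) follows.

Adding (7) for $l=d,d-r,d-2r,\dots$ gives the first inequality in (6). For the second, write $d=ar+s$ with $0\le s<r$. The middle expression equals

$$(a+1)(d+s)=\frac{d(d+r)+s(r-s)}r\ge d+\frac{d^2}r .\qquad\square$$

Together, the two bounds give the main theorem.

**Theorem 4.2. Trade-Off Theorem.** Let $n\ge2$ and $0<\gamma<1$. As $S$ ranges over the simple polytopes in $R^n$,

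$$(n+\gamma n^2)/9\ \le\ d+\gamma d^2\ \le\ \max_SN_\gamma(S)\ \le\ 5n+3\gamma n^2 .$$

If $\gamma>1/2$, then

$$d(d+1)\ \le\ \max_SN_\gamma(S)\ \le\ n(n+1)/2+1 .$$

The last two bounds also hold for the worst-case size of a smallest regular representation.

**Proof.** *Upper Bounds.* Use Corollary 3.1 with $\Delta=n$. For regular representations, take $\gamma=3/4$ and apply Lemma 2.1.

*Lower Bounds.* Use Theorem 4.1, noting that $1/r\ge\gamma$ and $d\ge n/3$. If $\gamma>1/2$, then $r=1$. □

The lower bound also restricts the representations that attain the least possible size $n$.

**Corollary 4.1.** If $m\ge m_0(n)$, no representation of $S(n,m)$ by $n$ polynomials has an exponent greater than $1/d$.

**Proof.** If $\gamma>1/d$, then $r<d$, and (6) gives $N\ge2d+2(d-r)>n$. □

## 5. Linear Error Bounds

The upper bound $n(n+1)/2+1$ holds for every $\gamma<1$. We now show that it fails at $\gamma=1$.

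**Definition 5.1.** Subsets $A_1,\dots,A_m$ of $\{1,\dots,N\}$ form a *facet code* for $S$ if

$$A_j\not\subset\bigcup_{k\in J(x)\setminus\{j\}}A_k,\qquad\forall x\in S,\ \forall j\in J(x).$$

The least $N$ for which a facet code exists is denoted by $\kappa(S)$.

**Theorem 5.1.** Whether or not $S$ is simple,

$$\kappa(S)\le N_1(S)\le\kappa(S)+1 .$$

**Proof.** *Lower Bound.* Let (2) have exponent $1$, and put $A_j=Z(F_j)$. Let $\nu$ be the outer unit normal of $F_j$, and let $y$ be a generic point of $F_j$. For small $t>0$, we have $\operatorname{dist}(y+t\nu,S)=t$, and only constraints with index in $A_j$ can be violated at $y+t\nu$. Letting $t\downarrow0$ in (4), we find that $A_j\ne\emptyset$ and

$$\max_{i\in A_j}\|\nabla p_i(y)\|\ge1/C .$$

By density and continuity, this inequality holds at every point of $F_j$.

Now let $j\in J(x)$, and choose $i\in A_j$ with $\nabla p_i(x)\ne0$. Suppose that $i\in A_k$ for another $k\in J(x)$. Then $\nabla p_i(x)$ is normal to both $F_j$ and $F_k$. This is impossible, since distinct facets with a common point are not parallel. So the sets $A_j$ form a facet code.

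*Upper Bound.* Given a facet code, put

$$p_i=\prod_{j:\,i\in A_j}u_j,\qquad i=1,\dots,N .$$

These polynomials are nonnegative on $S$. Let $0<\epsilon(y)\le\delta_0$ and $u_j(y)=-\epsilon(y)$. By Lemma 2.2, there is an $i\in A_j$ that belongs to no other $A_k$ with $u_k(y)\le\delta_0$. Hence, $p_i(y)\le-\delta_0^m\epsilon(y)$, and Lemma 2.3 applies. □

Let $\Lambda(k,m)$ be the least $N$ for which $\{1,\dots,N\}$ has $m$ subsets, none contained in a union of at most $k$ of the others. Such families are called *cover-free* (Refs. 10–12). We use three known estimates, valid for $m>k\ge1$.

(a) $\Lambda(k,m)\le e(k+1)^2\ln m+1$.

(b) $\Lambda(k,m)\ge ck^2\ln m/\ln(k+1)$, with an absolute constant $c>0$, if $m$ is sufficiently large in terms of $k$ (Refs. 11 and 12).

(c) $\Lambda(k,m)\ge\min\{m,(k+1)(k+2)/2\}$ (Bassalygo; see Ref. 11).

For (a), put each element into each set independently with probability $1/(k+1)$. The probability that some set is covered by $k$ others is less than $m^{k+1}\exp(-N/(e(k+1)))$.

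For (c), suppose that $N<m$. Then some set has no element of its own, and so it has at least $k+1$ elements. Delete this set and its elements, and use induction on $k$.

**Theorem 5.2.** Let $m>n\ge4$. Every simple polytope $S$ in $R^n$ with $m$ facets satisfies

$$N_1(S)\le\Lambda(n-1,m)+1\le en^2\ln m+2,$$

whereas

$$N_1(S(n,m))\ge\Lambda(d-1,m).$$

In particular:

(i) $N_1(S(n,m))\ge c'n^2\ln m/\ln n$, with an absolute constant $c'>0$, if $m$ is sufficiently large in terms of $n$;

(ii) $N_1(S(n,m))=m$ if $m\le d(d+1)/2$.

**Proof.** A cover-free family with $k=n-1$ is a facet code for every simple polytope with $m$ facets. By Lemma 4.2, every facet code for $S(n,m)$ is cover-free with $k=d-1$. Now apply Theorem 5.1 and the estimates (a)–(c). □

In case (ii), the minimal linear representation stays minimal among all polynomial representations with a linear error bound, of whatever degree.

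## 6. Relation with Existing Theory

Obuchowska and Caron (Ref. 13) extended Telgen's characterization to systems of linear and convex quadratic constraints. Here, the constraints need not be convex, and their degree is unrestricted. The lower bounds use only power series and the identity theorem. They therefore hold, with the same proofs, for functions that are real analytic near $S$.

The closest results are those on polynomial representations without an error bound. Grötschel and Henk (Ref. 2) proved the lower bound $n$. Bosse, Grötschel, and Henk (Ref. 3) obtained the upper bound $2n-1$. Averkov and Henk (Ref. 4) reached $n$ for simple polytopes, and Averkov and Bröcker (Ref. 5) did so for all polytopes. These theorems prescribe neither an exponent nor regularity.

Theorem 4.1 shows that the count $n$ is incompatible with regularity in every dimension $n\ge4$. Corollary 4.1 limits the exponent of any construction with $n$ polynomials. To our knowledge, no lower bound above $n$ was known for simple polytopes under either requirement. The exponent also enters degree bounds in polynomial optimization (Ref. 14).

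Several tools are borrowed. Symmetric functions and the cutoff polynomial come from Refs. 4, 5, and 8, and products over the faces of one dimension appear in Refs. 2 and 3. The sign argument in Lemma 4.1 is the classical fan argument (Ref. 7, Section 6.5), with the order of vanishing taken into account. Scheiderer (Ref. 15) showed that a general basic closed semialgebraic set may need $n(n+1)/2$ inequalities. His examples have parts of every dimension, whereas ours are simple polytopes. Averkov (Ref. 16) used Ramsey's theorem for lower bounds on semidefinite representations. The new steps are the recursion (7) and the grouping by position in Theorem 3.1.

Some quantitative questions remain. The bounds of Theorem 4.2 differ by a constant factor, which tends to $2$ for regular representations. The threshold $m_0(n)$ is of Ramsey type, and the degrees in Theorem 3.1 are very large. We have not determined the trade-off for moderate $m$ or for bounded degree. Finally, the factor $\ln n$ between the bounds of Theorem 5.2 is the known gap for cover-free families, so removing it amounts to closing that gap.
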